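# Online Hypergraph Labeling by Seeded Hyper-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common assumption in learning on graphs and hypergraphs is that the true labeling has a small cut. When the nodes arrive in adversarial order, a majority vote over all small cuts makes few mistakes, but computing the vote is a hard counting problem. In this work, we give the first polynomial-time learner that is competitive with the optimal learner on every submodular hypergraph. If the labelings of integer cut-size at most $k$ on $n$ nodes have VC dimension $d$, then every deterministic learner can be forced to make $d$ mistakes, and ours makes $O(d^2\log n\log(k+2))$. The bound is independent of hyperedge size and holds for any submodular function given by a value oracle. For directed graphs, ferromagnetic Ising models with arbitrary fields, and cardinality-based hypergraphs, a second learner matches the mistake bound of the exact Bayes predictor up to a factor $O(\log^2 n)$. Both methods replace counting by flows started from unlabeled seed nodes.

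## 1 Introduction

In online node labeling, a learner knows a graph or hypergraph and is shown its nodes one at a time. It predicts the binary label of each node and is then told the truth [2, 3]. The only assumption is that the true labeling has a small cut. On a hypergraph, the price of splitting a hyperedge is set by a cut-cost function. Submodular cut-costs [4] include the unit and cardinality-based ones, and they also express directed relations.

The statistical side of this problem is well understood. Let $\mathcal C_k$ be the class of labelings with cut-size at most $k$, and let $d$ be its VC dimension. The optimal mistake bound $\mathrm{OPT}$ is at least $d$. The Halving algorithm, which votes over the consistent members of $\mathcal C_k$, makes $O(d\log n)$ mistakes [5]. Given a prior $\pi$ on labelings, the Bayes predictor makes at most $\log_2(1/\pi(S^*))$ mistakes on the true labeling $S^*$ [6].

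The computational side is harder. Running Halving by enumeration takes time $n^{O(d)}$. The Bayes predictor needs posterior marginals, and already for the ferromagnetic Ising model with fields, approximating them is as hard as approximately counting independent sets in bipartite graphs [7]. A recent algorithm for that problem takes time $\exp(\widetilde O(n^{1/3}))$ [8]. Predicting with a minimum consistent cut [9] is efficient and suffices for random examples. Under adversarial order it can make $n-2$ mistakes when $d=2$.

This leaves open whether one learner can (i) run in polynomial time, (ii) accept arbitrary submodular cut-costs, and (iii) have a mistake bound polynomial in the optimal one, up to logarithmic factors. We show that such a learner exists.

Section 2 fixes notation, and Section 3 describes the flow problem behind our predictions. Section 4 states the mistake bounds, Section 5 gives the algorithms, and Section 6 contains two examples. All proofs are in the appendix.

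### 1.1 Our main contributions

We give a deterministic polynomial-time learner for $\mathcal C_k$ that makes
$$O\big(\mathrm{OPT}^2\,\log n\,\log(k+2)\big)$$
mistakes on every submodular hypergraph with integer cut-costs. The comparison is with the optimal learner for the same hypergraph and the same budget $k$. As a consequence, every positive log-supermodular prior admits an efficient learner with $O((1+L)^2\log n)$ mistakes, where $L=\ln(1/\pi(S^*))$.

When the prior is defined by the cuts of a directed network, possibly with auxiliary nodes, we improve this to $O(L\log^2 n)$. This matches the Bayes bound up to a polylogarithmic factor without approximating any marginal. We do not know whether the square can be removed for general submodular functions.

### 1.2 Previous work

Efficient online labeling has been studied mainly on undirected graphs. Known bounds multiply the cut-size by a resistance or covering parameter [2, 3, 10]. Optimal prediction is possible on trees [11], and random spanning trees are nearly optimal for the resistance-weighted cut-size [12]. Gärtner and Garriga [13] use path covers to learn directed cuts, which are the labelings of cost zero in a directed graph.

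The closest work is that of Herbster, Pasteris and Ghosh [14]. They start from the intractability of the zero-temperature Ising predictor and replace it by a computation on the lattice of minimum cuts. Their method is optimal on trees and has a per-cluster bound on general graphs. Guillory and Bilmes [15] allow symmetric submodular functions, but their learner chooses a batch of nodes to label. Generic online learners based on a consistency oracle apply to our setting, with mistake bounds exponential in $\mathrm{OPT}$ [16, 17]. We know of no earlier method with properties (i)–(iii).

Our hypergraph model and our aim of edge-size independence follow Local Hyper-Flow Diffusion, due to Fountoulakis, Li and Yang [1], which addresses local clustering. It sends mass from a seed through the base polytopes of the hyperedges and reads cuts from the dual. This is how it avoids dependence on hyperedge size. The minimum cuts computed by our first learner are dual to similar flows, with hard capacities in place of their $\ell_2$ penalty.

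We also borrow from other work. Our multiplicative update is in the style of Winnow [5], and dividing time according to the minimum cut value appears in [14]. Our second learner routes flow across bisections, as in the cut-matching game [18]. It repeatedly halves the node set using nearly balanced flows, as in the cycle-cover method of [19].

## 2 Preliminaries and Notations

**Submodular hypergraph.** Let $|V|=n\ge2$. A function $F:2^V\to\mathbb R$ is submodular if $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$ for all $S,S'$. In a submodular hypergraph, each hyperedge $e$ carries a nonnegative submodular cut-cost $w_e$ with $w_e(\emptyset)=w_e(e)=0$. The cut-size is $F(S)=\sum_e w_e(S\cap e)$. We do not require symmetry. A submodular function can be minimized over $\{S:A\subseteq S\subseteq V\setminus B\}$ in polynomial time from a value oracle [20].

**Flow.** For a vector $r$, write $r(S)=\sum_{v\in S}r_v$. A routing over $e$ is a vector in the base polytope
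$$B_e=\{r\in\mathbb R^e:\ r(S)\le w_e(S)\ \text{for all }S\subseteq e,\ r(e)=0\}.$$
Its entry at $v$ is the mass that $v$ sends into $e$.

**Sweep sets.** The Lovász extension of $F$ on $[0,1]^V$ is $f(x)=\int_0^1F(\{v:x_v>h\})\,dh$. It is convex when $F$ is submodular [21].

**Online labeling.** We identify a labeling with its set $S^*$ of nodes labeled 1. An adversary chooses the order of the nodes, possibly in response to the learner. We assume that no node is repeated. A class $\mathcal C$ shatters $T$ if $\{S\cap T:S\in\mathcal C\}=2^T$. Its VC dimension is the largest size of a shattered set.

**Network cut functions.** Consider a directed network with finite nonnegative rational capacities. Its nodes are $V$, some auxiliary nodes, and two terminals $s,t$. Let $\mathrm{cap}(X)$ be the capacity of the arcs leaving $X$. We call
$$F(S)=\min\{\mathrm{cap}(X):\ s\in X,\ t\notin X,\ X\cap V=S\}$$
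a network cut function. These functions are submodular. They include directed graph cuts and, up to an additive constant, ferromagnetic Ising energies with arbitrary fields. They also include the cut-sizes of hypergraphs with symmetric cardinality-based submodular cut-costs, through a network of polynomial size [22].

## 3 Prediction as a Flow Problem

Treat a set $A$ as sources and a disjoint set $B$ as sinks. The most mass that can be moved between them is
$$\max\Big\{r(A):\ r=\sum_e r_e,\ r_e\in B_e,\ r_v=0\text{ for }v\notin A\cup B\Big\}.\tag{1}$$
By Lemma A.1, this equals
$$\mu(A,B):=\min\{F(S):A\subseteq S\subseteq V\setminus B\}.\tag{2}$$
For a general submodular $F$, we take (2) as the definition. We set $\mu(A,B)=\infty$ when $A$ and $B$ intersect.

Our learner works in phases. Let $P_0$ and $N_0$ be the nodes known to have labels 1 and 0 when a phase begins, and let $m=\mu(P_0,N_0)$. The extra flow obtained from new sources $A$ and new sinks $B$ is
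$$\varphi(A,B)=\mu(P_0\cup A,\,N_0\cup B)-m.$$
Mistakes that increase the flow are easy to pay for, because the flow between correctly labeled nodes never exceeds $F(S^*)$. The difficulty lies with mistakes that hardly change it.

To handle these, we use every unlabeled node $u$ as a seed. Given a scale $\tau>0$, define
$$\mathrm{out}_u(B)=\min\Big\{1,\frac{\varphi(\{u\},B)}{2\tau}\Big\},\qquad \mathrm{in}_u(A)=\min\Big\{1,\frac{\varphi(A,\{u\})}{2\tau}\Big\}.\tag{3}$$
Suppose that making $v$ a sink lets $u$ send out more mass. Then labeling $u$ with 1 and $v$ with 0 is expensive, so $u$ votes for label 1 at $v$. The function $\mathrm{in}_u$ gives votes for label 0 in the same way. These $2n$ voters take the place of the exponentially many voters of Halving.

## 4 Online Hypergraph Labeling

We make two assumptions. Neither restricts the structure of the hypergraph.

**Assumption 1.** $F$ is submodular and rational-valued, and it can be evaluated in polynomial time.

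**Assumption 2.** The learner is given a rational number $\kappa>F(S^*)$.

Let $d$ be the larger of 1 and the VC dimension of $\{S:F(S)<\kappa\}$. The learner does not need to know $d$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses $O(n)$ submodular minimizations per prediction and makes*
$$O\Big(d\log n+d^2\log n\cdot\log\frac{\kappa-\min F}{\kappa-F(S^*)}\Big)$$
*mistakes. In particular, if $F$ takes nonnegative integer values, then with $\kappa=k+1$ it learns $\mathcal C_k=\{S:F(S)\le k\}$ with $O(d^2\log n\log(k+2))$ mistakes.*

The main challenge is to connect mistakes with the VC dimension, which the algorithm never computes. We show that many mistakes in one phase yield a long sequence of nodes, each of which can exchange little flow with its predecessors in either direction. Duality gives two cheap cuts for each node of the sequence. Unions and intersections of these cuts shatter the sequence, and submodularity keeps them below $\kappa$.

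We next compare with the Bayes predictor. Let
$$\pi(S)=e^{-F(S)}/Z,\qquad Z=\sum_Se^{-F(S)},\qquad L(S)=\ln\frac1{\pi(S)}.$$

**Corollary 2.** *Under Assumption 1, a deterministic polynomial-time learner makes $O((1+L(S^*))^2\log n)$ mistakes on every $S^*$.*

For network cut functions, the dependence on $L$ is linear. Put $\ell=\lfloor\log_2n\rfloor+1$.

**Theorem 3.** *Let $F$ be a network cut function, given by its network, and let $\delta\in(0,1)$. Algorithm 2 runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$ over its preprocessing, it makes at most $64\,\ell^2L(S^*)$ mistakes, simultaneously for all $S^*$ and all orders.*

Here the challenge is direction. A path from $u$ to $w$ shows that the labels $(1,0)$ are expensive, but it says nothing about $(0,1)$. We therefore look for mass that can be routed both forward and back, and we bound the part that cannot by $O(\ln Z)$.

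## 5 Prediction algorithms

Let $K=\lfloor2\log_2(4n)\rfloor+1$. Algorithm 1 keeps a guess $D$ for the dimension, initially $D=1$.

> **Algorithm 1: Seeded flow voting**
>
> **Start of a phase.** Let $P_0,N_0$ consist of all labels seen so far, and set $m=\mu(P_0,N_0)$ and $\tau=\frac{\kappa-m}{2(D+1)}$. Set $P=N=\emptyset$. Set $a_u=b_u=1$ for all $u\notin P_0\cup N_0$.
>
> **To predict at $v$,** use the first rule that applies.
> 1. If $\varphi(\{v\},N)>\tau$, predict 0.
> 2. If $\varphi(P,\{v\})>\tau$, predict 1.
> 3. Compute $\xi_u=\mathrm{out}_u(N\cup\{v\})-\mathrm{out}_u(N)$ and $\eta_u=\mathrm{in}_u(P\cup\{v\})-\mathrm{in}_u(P)$. Predict 1 if $\sum_ua_u\xi_u>\sum_ub_u\eta_u$, and predict 0 otherwise.
>
> **After a mistake,** add $v$ to $P$ if its label is 1 and to $N$ otherwise.
> - If $\varphi(P,N)>\tau$, the phase is *completed*. Start a new one.
> - Otherwise update the weights. For label 1, multiply each $a_u$ by $1+\xi_u$ and each $b_u$ by $1-\eta_u$. For label 0, use $1-\xi_u$ and $1+\eta_u$. If now $|P|+|N|>2KD$, the phase is *aborted*. Double $D$ and start a new one.

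For the second algorithm, we first prepare the network. Replace it by the residual network of a maximum $s$–$t$ flow. This subtracts a constant from $F$ and leaves $\pi$ unchanged, so we may assume $\min F=0$. Then add infinite-capacity arcs from $t$ to every other node and from every other node to $s$. These arcs do not change $F$.

A flow has *source vector* $\lambda\in\mathbb R^V$ if it respects the capacities, has net outflow $\lambda_u$ at each $u\in V$, and is conserved at auxiliary nodes. Its *excess* is the net inflow at $s$, which may be negative. Let $\mathrm{ex}(\lambda)$ be the smallest possible excess. For $Q\subseteq R\subseteq V$, consider the linear program
$$\Psi(R,Q)=\min\Big\{\mathrm{ex}(\lambda)+\mathrm{ex}(-\lambda):\ \lambda\ge\tfrac12\text{ on }Q,\ \ \lambda\le0\text{ on }R\setminus Q,\ \ \lambda=0\text{ off }R\Big\}.\tag{4}$$

> **Algorithm 2: Round-trip diffusion**
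>
> **Preprocessing.** Set $R=V$. While $R\neq\emptyset$:
> 1. Draw $\lceil4\ln(\ell/\delta)\rceil$ independent uniform subsets of $R$. Among those of size at least $|R|/2$, let $Q$ minimize $\Psi(R,Q)$. If there is none, take $Q=R$.
> 2. Solve (4), and decompose the flow with source vector $\lambda$ into paths and cycles. For $u\in Q$, let $p(u,w)$ be the fraction of the mass $\lambda_u$ whose path ends at $w$. Such a node $w$ lies in $(R\setminus Q)\cup\{s,t\}$.
> 3. Replace $R$ by $R\setminus Q$.
>
> View $p$ as a Markov chain absorbed at $s$ and $t$. For the chain started at $v$, let $g_v(u)$ be the probability of visiting $u\in V$, and let $q_v$ be the probability of ending at $s$. Set $z=0\in\mathbb R^V$.
>
> **To predict at $v$,** output 1 if $q_v+\langle g_v,z\rangle\ge1/2$ and 0 otherwise.
>
> **After a mistake** with true label $y$, project $z$ orthogonally onto $\{z':q_v+\langle g_v,z'\rangle=y\}$.

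## 6 Examples

**A weighted path.** Give the edge $\{i,i+1\}$ weight $n+i$, and let $k=2n-1$. The members of $\mathcal C_k$ cut at most one edge, so $d=2$. Let $S^*=\{1,\dots,n-1\}$, and present the nodes in the order $1,n,2,3,\dots,n-1$. The minimum consistent cut is wrong on each of the last $n-2$ nodes. Theorem 1 gives $O(\log^2n)$ mistakes. A bisecting adversary forces $\Omega(\log n)$ mistakes on this class, so no bound in terms of $d$ alone is possible.

**Large hyperedges.** Let $V=[r]\times[r]$, with a unit cut-cost hyperedge for each row and each column. If $F(S)\le k<r$, then some row and some column are uncut. Hence all uncut rows and columns have the same label, and either $S$ or its complement has at most $k^2/4$ nodes. It follows that $d\le k^2/2+1$, and Theorem 1 gives $O(k^4\log r\log(k+2))$ mistakes.

Now take any prior proportional to $e^{-\beta F}$ with $\beta\ge0$. Its normalizing constant is at least $\max\{1,2^{r^2}e^{-2\beta r}\}$. Every nonconstant labeling therefore has $L\ge\max\{\beta,\,r^2\ln2-2\beta r\}=\Omega(r)$. Thus even the Bayes bound grows linearly with the hyperedge size at every temperature, and Theorem 3 does not subsume Theorem 1.

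# Appendices

- Appendix A treats general submodular functions and proves Theorem 1 and Corollary 2.
- Appendix B treats network cut functions and proves Theorem 3.

## A Mistake bound for submodular hypergraphs

### A.1 Technical lemmas

We begin with the standard duality between (1) and (2).

**Lemma A.1.** *In a submodular hypergraph, the value of (1) is $\mu(A,B)$.*

*Proof.* The support function of $\sum_eB_e$ is $x\mapsto\int_{\mathbb R}F(\{x>h\})\,dh$ [21]. Introduce a free multiplier $x_v$ for each constraint $r_v=0$. By linear programming duality, (1) is the minimum of this support function over all $x$ with $x=1$ on $A$ and $x=0$ on $B$. For $h\in(0,1)$, the sweep set $\{x>h\}$ is feasible in (2). Since $F\ge0$, the integral is at least $\mu(A,B)$. The indicator vector of a minimizer in (2) attains this value. ∎

From now on $F$ is any submodular function. Fix a phase. Call $S$ *admissible* if $P_0\subseteq S\subseteq V\setminus N_0$, and define its *overhead* as $\omega(S)=F(S)-m\ge0$. Admissible sets are closed under union and intersection. Submodularity and $\omega\ge0$ give
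$$\max\{\omega(S\cup S'),\ \omega(S\cap S')\}\le\omega(S)+\omega(S').\tag{A.1}$$

**Lemma A.2.** *The set functions $\mathrm{out}_u$ and $\mathrm{in}_u$ take values in $[0,1]$ and are nondecreasing and submodular.*

*Proof.* The range and monotonicity follow from (2) and (3). Consider $\mathrm{out}_u$ and two sets $B,B'$. If $\mathrm{out}_u$ equals 1 on either set, the submodular inequality follows from monotonicity.

Otherwise, let $S$ and $S'$ attain $\varphi(\{u\},B)$ and $\varphi(\{u\},B')$. Both $S\cap S'$ and $S\cup S'$ are admissible and contain $u$. The first avoids $B\cup B'$, and the second avoids $B\cap B'$. Hence
$$\varphi(\{u\},B\cup B')+\varphi(\{u\},B\cap B')\le\omega(S\cap S')+\omega(S\cup S')\le\varphi(\{u\},B)+\varphi(\{u\},B').$$
Dividing by $2\tau$ and truncating the left side gives the result. For $\mathrm{in}_u$, apply the same argument to $S\mapsto F(V\setminus S)$. ∎

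The next lemma turns small flows into a shattered set.

**Lemma A.3.** *Let $u_1,\dots,u_j$ be distinct nodes with $j\ge1$, and write $T_i=\{u_1,\dots,u_{i-1}\}$. Suppose that for every $i$,*
$$\varphi(\{u_i\},T_i)<2\tau\quad\text{and}\quad\varphi(T_i,\{u_i\})<2\tau.$$
*Then $\{u_1,\dots,u_j\}$ is shattered by admissible sets of overhead less than $2\tau j$.*

*Proof.* For each $i$ there are admissible sets $Y_i$ and $Y_i'$ of overhead less than $2\tau$ with the following properties. The set $Y_i$ contains $u_i$ and avoids $T_i$. The set $Y_i'$ contains $T_i$ and avoids $u_i$.

Fix $I\subseteq[j]$, and let $X_0$ be an admissible set of overhead 0. Define
$$X_i=\begin{cases}X_{i-1}\cup Y_i,&i\in I,\\ X_{i-1}\cap Y_i',&i\notin I.\end{cases}$$
Step $i$ gives $u_i$ the required label and changes no label in $T_i$. So $u_i\in X_j$ exactly when $i\in I$. By (A.1), $\omega(X_j)<2\tau j$. ∎

### A.2 Proof of Theorem 1

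Since $S^*$ is always admissible, $m\le F(S^*)<\kappa$, and so $\tau>0$ in every phase.

Consider a phase that has not been completed. A mistake under rule 1 or rule 2 would give $\varphi(P,N)>\tau$ by monotonicity. Hence all mistakes so far were made under rule 3. For a mistake at node $v$, write $P^v$ and $N^v$ for the sets $P$ and $N$ just before it, and write $\xi^v_u$ for the increments computed at that time. Since rules 1 and 2 did not apply,
$$\varphi(\{v\},N^v)\le\tau,\qquad\varphi(P^v,\{v\})\le\tau.\tag{A.2}$$

The first claim limits how often a future mistake can have been promoted.

**Claim A.1.** *For every $u\in P$, we have $\sum_{v\in P^u}\xi_u^v\le\log_2(4n)$.*

*Proof.* All increments lie in $[0,1]$, so the weights remain nonnegative. A mistake with label 1 changes the total weight by $\sum_wa_w\xi_w-\sum_wb_w\eta_w$. This is at most 0, because the prediction was 0. A mistake with label 0 changes the total by the negative of this expression, which is again at most 0, because the prediction was 1. The total weight therefore never exceeds $2n$.

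Just before the mistake at $u$,
$$a_u=\prod_{v\in P^u}(1+\xi^v_u)\prod_{v\in N^u}(1-\xi^v_u).$$
The increments in the second product telescope. By (A.2),
$$\sum_{v\in N^u}\xi_u^v=\mathrm{out}_u(N^u)-\mathrm{out}_u(\emptyset)\le\tfrac12.$$
The second product is thus at least $1/2$, so the first is at most $4n$. The claim follows from $1+x\ge2^x$ on $[0,1]$. ∎

**Claim A.2.** *If $D\ge d$, then $|P|\le KD$ and $|N|\le KD$.*

*Proof.* Assign the nodes of $P$ to $K$ groups in order of arrival. When $u$ arrives, the groups partition $P^u$. By Claim A.1 and $K>2\log_2(4n)$, some group $T$ satisfies $\sum_{v\in T}\xi^v_u<1/2$. Put $u$ in that group.

For $v\in T$ we have $N^v\subseteq N^u$. Lemma A.2 and (A.2) give
$$\mathrm{out}_u(T)\le\mathrm{out}_u(N^u\cup T)\le\mathrm{out}_u(N^u)+\sum_{v\in T}\big[\mathrm{out}_u(N^v\cup\{v\})-\mathrm{out}_u(N^v)\big]<\tfrac12+\tfrac12.$$
So the truncation in (3) is inactive, and $\varphi(\{u\},T)<2\tau$. Also $T\subseteq P^u$, so (A.2) gives $\varphi(T,\{u\})\le\tau$.

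Each group, in order of arrival, therefore satisfies the hypothesis of Lemma A.3. If a group had $D+1$ nodes, its first $D+1$ nodes would be shattered by sets with
$$F(S)<m+2\tau(D+1)=\kappa.$$
This contradicts $D\ge d$. Hence $|P|\le KD$.

For $N$, replace $F$ by $S\mapsto F(V\setminus S)$ and exchange the two labels. This preserves the VC dimension and exchanges $(a,\mathrm{out})$ with $(b,\mathrm{in})$. The argument did not depend on how rule 3 breaks ties, so it applies unchanged. ∎

We now count mistakes. By Claim A.2, a phase is aborted only when $D<d$. Thus $D\le2d$ throughout. Each phase has at most $2KD+1$ mistakes. Since $D$ doubles after every aborted phase, the aborted phases contribute $O(Kd)$ mistakes in total.

A completed phase increases $m$ by more than $\tau$, so it multiplies $\kappa-m$ by at most $1-\frac1{4d+2}$. The quantity $\kappa-m$ starts at $\kappa-\min F$, never increases, and is always at least $\kappa-F(S^*)$. The number of completed phases is therefore at most
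$$(4d+2)\ln\frac{\kappa-\min F}{\kappa-F(S^*)}.$$
Each of them, and the final phase, has at most $4Kd+1$ mistakes. Since $K=O(\log n)$, this proves the bound. For nonnegative integer $F$ and $\kappa=k+1$, the ratio inside the logarithm is at most $k+1$.

A prediction evaluates $\mu$ on $O(n)$ pairs. Each weight is a product of at most $n$ rationals of polynomial length, so the arithmetic also takes polynomial time. ∎

### A.3 Proof of Corollary 2

Suppose first that we know a number $\hat L\ge\max\{1,L(S^*)\}$. Run Algorithm 1 with $\kappa=\min F+2\hat L$. Since $Z\ge e^{-\min F}$, we have $F(S^*)-\min F\le L(S^*)$. The ratio in Theorem 1 is thus at most 2.

Every $S$ with $F(S)<\kappa$ satisfies $\pi(S)\ge e^{-2\hat L}\pi(S^*)\ge e^{-3\hat L}$. There are at most $e^{3\hat L}$ such sets, so $d\le3\hat L/\ln2$. Theorem 1 gives at most $C\hat L^2\log n$ mistakes for an absolute constant $C$.

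In general, try $\hat L=1,2,4,\dots$. Restart with the next value when the current run exceeds $C\hat L^2\log n$ mistakes or reaches $m\ge\kappa$. No restart occurs once $\hat L\ge L(S^*)$, and the bounds for the runs form a geometric series. ∎

## B Mistake bound for network cut functions

We use the prepared network of Section 5. Thus $\min F=0$ and $Z>1$, and $L(S^*)=F(S^*)+\ln Z$ is a sum of two nonnegative terms.

### B.1 Technical lemmas

**Lemma B.1.** $\mathrm{ex}(\lambda)=\max_{S\subseteq V}\{\lambda(S)-F(S)\}$.

*Proof.* Gale's theorem [23] says that a flow with prescribed net outflows $b$, summing to zero, exists if and only if $b(X)\le\mathrm{cap}(X)$ for every node set $X$. For excess $\varepsilon$, take $b=\lambda$ on $V$, $b=0$ on auxiliary nodes, $b_s=-\varepsilon$ and $b_t=\varepsilon-\lambda(V)$. Because of the infinite arcs, every nonempty proper set of finite capacity contains $s$ and avoids $t$. The conditions reduce to $\lambda(S)-\varepsilon\le F(S)$ for all $S\subseteq V$. ∎

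Call a pair $(S,S')$ *compatible* with $Q$ if $(S\setminus S')\cap R\subseteq Q$ and $(S'\setminus S)\cap R\subseteq R\setminus Q$.

**Lemma B.2.** *We have*
$$\Psi(R,Q)=\max\Big\{\tfrac12\,|(S\setminus S')\cap Q|-F(S)-F(S'):\ (S,S')\text{ compatible with }Q\Big\}.$$
*In particular, $\Psi(R,Q)\ge0$.*

*Proof.* By Lemma B.1 and averaging over sweep sets,
$$\mathrm{ex}(\lambda)+\mathrm{ex}(-\lambda)=\max_{x,x'\in[0,1]^V}\ \langle\lambda,x-x'\rangle-f(x)-f(x').$$
The objective is linear in $\lambda$. It is continuous and concave in $(x,x')$, which ranges over a compact convex set. By the minimax theorem, we may minimize over $\lambda$ first. The infimum is $-\infty$ unless $x\ge x'$ on $Q$ and $x\le x'$ on $R\setminus Q$. When these inequalities hold, it equals
$$\tfrac12\sum_{u\in Q}(x_u-x_u')-f(x)-f(x').\tag{B.1}$$

Sweep both vectors at a common height $h$. The pair $(\{x>h\},\{x'>h\})$ is compatible, and (B.1) is the average of its objective value over $h\in(0,1)$. Conversely, the indicator vectors of any compatible pair satisfy the inequalities. This proves the formula. Taking $S=S'$ to be a minimizer of $F$ shows that $\Psi\ge0$. The linear program (4) is thus feasible and bounded, so its minimum is attained. ∎

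**Lemma B.3.** *If $Q$ is a uniform subset of $R$, then $\mathbb E\,\Psi(R,Q)\le2\ln Z$.*

*Proof.* Suppose that $S$ and $S'$ differ on $j$ nodes of $R$. The pair is compatible with probability $2^{-j}$, and $|(S\setminus S')\cap Q|\le j$. Bound the maximum in Lemma B.2 by a sum. Since $e^{j/2}2^{-j}\le1$,
$$\mathbb E\,e^{\Psi(R,Q)}\le\sum_{S,S'}e^{-F(S)-F(S')}=Z^2.$$
Jensen's inequality completes the proof. ∎

### B.2 Proof of Theorem 3

Each round of preprocessing removes at least half of $R$, so there are at most $\ell$ rounds. A uniform $Q$ has $|Q|\ge|R|/2$ with probability at least $1/2$. By Lemma B.3 and Markov's inequality, it has $\Psi(R,Q)>8\ln Z$ with probability at most $1/4$. Hence each draw is both large enough and satisfies $\Psi\le8\ln Z$ with probability at least $1/4$.

A round has no such draw with probability at most $(3/4)^{4\ln(\ell/\delta)}\le\delta/\ell$. So with probability at least $1-\delta$, every round has
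$$\Psi(R,Q)\le8\ln Z.\tag{B.2}$$
This event does not depend on $S^*$, and we assume it from now on.

Let $y$ be the indicator of $S^*$, extended by $y(s)=1$ and $y(t)=0$. For $u\in V$, define
$$z^*_u=y(u)-\sum_wp(u,w)\,y(w).$$

**Claim B.1.** $\|z^*\|_2^2\le16\,\ell\,L(S^*)$.

*Proof.* Let $X$ attain the minimum that defines $F(S^*)$. Fix a round, and add the two optimal flows in (4). Their source vectors cancel, so the sum has net outflow $-\Psi$ from $X$. At most $2F(S^*)$ units leave $X$, and hence at most $2F(S^*)+\Psi$ units enter it. The first flow alone therefore carries at most $4F(S^*)+\Psi$ units across the cut, counting both directions.

For $u\in Q$, the quantity $\lambda_u|z_u^*|$ is the mass on paths from $u$ that end at a node of the opposite label. Every such path crosses the cut. Since $\lambda_u\ge1/2$, (B.2) gives
$$\sum_{u\in Q}|z_u^*|\le2\big(4F(S^*)+8\ln Z\big)\le16L(S^*).$$
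Sum over the rounds and use $|z_u^*|\le1$. ∎

**Claim B.2.** *For every $v\in V$, we have $y(v)=q_v+\langle g_v,z^*\rangle$ and $1\le\|g_v\|_2^2\le\ell$.*

*Proof.* Each step of the chain goes to a terminal or to a node removed in a later round. So the chain visits at most $\ell$ nodes of $V$, each at most once. It follows that
$$1=g_v(v)^2\le\|g_v\|_2^2\le\sum_ug_v(u)\le\ell.$$
The expected decrease of $y$ in a step from $u$ is $z_u^*$. The expected total decrease along the chain is therefore $\langle g_v,z^*\rangle$. It also equals $y(v)-q_v$. ∎

By Claim B.2, $z^*$ lies on every hyperplane onto which the algorithm projects. On a mistake at $v$, we have $|q_v+\langle g_v,z\rangle-y(v)|\ge1/2$. The projection then decreases $\|z-z^*\|_2^2$ by at least
$$\frac{1}{4\|g_v\|_2^2}\ge\frac1{4\ell}.$$
This squared distance starts at $\|z^*\|_2^2$. By Claim B.1, there are at most $64\,\ell^2L(S^*)$ mistakes.

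Finally, preprocessing solves $O(\ell\log(\ell/\delta))$ linear programs of polynomial size. The vectors $g_v$ and the numbers $q_v$ are computed by dynamic programming over the rounds. ∎
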